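\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Flexible-step MPC for Unknown Nonlinear Systems, with Optimal Overshoot and Noise Exponents in the Fully Actuated Polynomial Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
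We study flexible-step model predictive control for discrete-time systems that contain an unknown linear combination of $d$ known base functions of polynomial growth. The coefficients lie in a known compact set of models that share a robust generalized control Lyapunov function. The proposed algorithm applies no exploratory inputs, does not know the noise level, and admits any cost function. Its guarantees are governed by one polynomial $P$, formed from the growth exponents. If $P$ has no root in $[1,\infty)$, then the state is bounded for every initial state and noise level. If $z_\ast$ is the largest such root, then initial states of norm at most $R\geq1$ tolerate process noise of order $R^{-\mu}$, where $\mu=(z_\ast-1)z_\ast^d$. Without noise the state converges to the origin and, if all growth exponents are at least one, its overshoot is bounded by an explicit power of $R$. For base functions that are polynomials in the state, in any dimension, and a coefficient set with interior points, we prove that no controller can improve the overshoot exponent or the exponent $\mu$ for bounded noise. Both bounds apply to fully actuated polynomial systems with known input map. Among these, exactly five families of degree patterns admit global robustness to bounded noise. With one quadratic and $d-1$ linear base functions, their optimal overshoot is of order $R^{d+1}$, whereas open-loop identification costs at least order $R^{2^d}$.
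\end{abstract}

\section{Introduction}\label{sec:1}
Model predictive control (MPC) needs a model, and an experiment that identifies an unstable plant can drive its state far from the origin. Pietschner et al.~\cite{Pietschner2025} showed that linear systems can be stabilized without such a preliminary experiment. They combine data-consistent estimates with the \emph{flexible-step MPC} of \cite{Furnsinn2025}, in which a generalized control Lyapunov function enters as a constraint, and they explore only when that constraint is infeasible. Their proof needs exact data: each wrong prediction lowers the dimension of the set of consistent models. They leave open the robustness to noise and the extension to unknown linear combinations of known nonlinear base functions. Here we treat both problems and the quantitative questions behind them. How far must the state travel before the system is learned? How much noise can be tolerated? Can deliberate exploration improve either quantity?

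Several methods from \emph{adaptive control} address linearly parametrized nonlinear systems. Without noise, the active identification of \cite{Zhao2002} finds the relevant parameters of output-feedback and strict-feedback systems in finitely many steps. In \cite{Karafyllis2018}, a finite-time identifier is triggered by poor regulation. The method of \cite{Ho2021} combines robust controllers with a selection of consistent models. Recent predictive schemes use certainty equivalence \cite{Koehler2026} or set-membership learning \cite{Wei2026}. For linear systems, learning can force a cost that is exponential in the dimension \cite{Chen2021}. To our knowledge, these works do not determine how the overshoot or the tolerable noise must scale with the initial state when the unknown terms are superlinear.

The closest results belong to the theory of \emph{feedback capability}. The scalar system $x(t+1)=\theta x(t)^b+u(t)+w(t)$ with unknown $\theta$ is globally stabilizable if and only if $b<4$. This was proved by Guo \cite{Guo1997} for Gaussian noise and by Li and Xie \cite{Li2006a} for bounded noise. For a sum of distinct powers, Xie and Guo \cite{Xie1999} obtained an obstruction in terms of a polynomial formed from the exponents. Their polynomial gives an exact criterion for bounded noise \cite{Li2006b} and for Gaussian noise \cite{Li2013}. An unknown input gain is treated in \cite{Li2010}, \cite{Liu2026a}, and an unknown exponent in \cite{Liu2026b}. These results concern scalar states and decide whether stabilization is possible. We take from this literature the polynomial, the use of determinants of regressors, and the Gaussian prior in the lower bound.

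\emph{Contributions:}
We propose a flexible-step algorithm for vector states and possibly few inputs. It requires a known compact set of models with a common robust generalized control Lyapunov function, and base functions of polynomial growth. Theorem~\ref{thm:exact} proves convergence and bounds the overshoot without noise. Theorem~\ref{thm:robust} proves robustness: global robustness if the polynomial has no root in $[1,\infty)$, and a noise margin of order $R^{-\mu}$ otherwise. Theorem~\ref{thm:lower} gives matching lower bounds for all controllers when the base functions are polynomials in the state and the coefficient set has interior points. The difficulty in several variables is that a controller can steer toward directions in which the leading terms vanish. Our lower bound is invariant under translations and shows that this does not help. To our knowledge, the exact overshoot and noise exponents are new even for scalar systems. Input-dependent base functions and measurement noise are covered by the upper bounds, but we do not claim optimality for them.

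Section~\ref{sec:2} states the problem and defines the exponents. Section~\ref{sec:3} contains the algorithm and its guarantees, and Section~\ref{sec:4} contains the lower bounds. Section~\ref{sec:5} classifies polynomial base functions and compares the algorithm with pre-exploration. Section~\ref{sec:6} concludes.

\section{Problem statement and main components of flexible-step MPC}\label{sec:2}
The plant has the state $x(t)\in\R^n$ and the input $u(t)\in\R^m$ at time $t\in\N=\{0,1,\ldots\}$, and it evolves according to
\begin{equation}\label{eq:system}
\begin{aligned}
x(t+1) \ = \ & f(x(t),u(t))\\
& +\Theta\,\varphi(x(t),u(t))+w(t).
\end{aligned}
\end{equation}
The Borel maps $f$ and $\varphi=(\varphi_1,\ldots,\varphi_d)^\top$ are known. The real-valued $\varphi_i$ are the \emph{base functions}. The matrix $\Theta$ is an unknown element of a known compact set $\cK\subset\R^{n\times d}$. We say that a solution has \emph{noise level} $\eps\geq0$ if
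\begin{equation}\label{eq:noise}
|w(t)| \ \leq \ \eps\,\br{x(t)}^\gamma \qquad\text{for every } t\in\N,
\end{equation}
where $\br{x}:=\max\{1,|x|\}$. The exponent $\gamma\geq0$ is known, but $\eps$ is not. Bounded noise corresponds to $\gamma=0$. Positive values describe model errors and measurement noise (Remark~\ref{rmk:measurement}).

\emph{Notation:}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\varphi(t)$ for $\varphi(x(t),u(t))$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $f$, $\varphi$, $\cK$, $\gamma$, and the components below. In particular, they are independent of $\Theta$, the initial state, the noise level, and the cost function.\hfill$\bullet$

The algorithm has four components, the first two of which are as in \cite{Pietschner2025}:
\begin{enumerate}[label=(C\arabic*),leftmargin=0.9cm]
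\item\label{C1} a horizon $N\geq1$, positive weights $\sigma_1,\ldots,\sigma_N$ whose sum is at least $1$, and a decay constant $\alpha\in(0,1)$;
\item\label{C2} a function $V$ on $\R^n$ with $\underline{c}|x|^r\leq V(x)\leq\overline{c}|x|^r$ for some $\underline{c},\overline{c},r>0$;
\item\label{C3} a tolerance $\rho>0$ for prediction errors;
\item\label{C4} a constant $L\geq1$ and real \emph{growth exponents}
\[
b_1\geq\cdots\geq b_d\geq b_{d+1}:=\gamma.
\]
\end{enumerate}
As in min-max MPC \cite{Scokaert1998}, we optimize over feedback laws. A \emph{plan} is a tuple $(\pi_0,\ldots,\pi_{N-1})$ of maps from $\R^n$ to $\R^m$. Constant maps give the input sequences of \cite{Pietschner2025}. For a model $\hat\Theta\in\cK$ and a state $\bar x$, a \emph{predicted trajectory} of the plan is any sequence with $x_0=\bar x$, $\nu_k=\pi_k(x_k)$, and
\[
|x_{k+1}-f(x_k,\nu_k)-\hat\Theta\varphi(x_k,\nu_k)| \ \leq \ \rho\,|\bar x|
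\]
for $0\leq k<N$. The \emph{feasible set} $\Omega(\hat\Theta,\bar x)$ consists of the plans all of whose predicted trajectories satisfy the average descent condition
\begin{equation}\label{eq:adc}
\sum_{k=1}^N\sigma_kV(x_k) \ \leq \ (1-\alpha)V(\bar x)
\end{equation}
and, for $1\leq i\leq d$ and $0\leq k<N$, the growth condition
\begin{equation}\label{eq:growth}
|\varphi_i(x_k,\nu_k)| \ \leq \ L\,\br{\bar x}^{b_i}.
\end{equation}
The optimal control problem $\mathrm{OCP}(\hat\Theta,\bar x)$ minimizes a freely chosen cost over $\Omega(\hat\Theta,\bar x)$. Our proofs use only feasibility, so any feasible plan may replace a minimizer.

\begin{assumption}\label{ass:feasible}
For every $\hat\Theta\in\cK$ and every $\bar x\in\R^n$, the set $\Omega(\hat\Theta,\bar x)$ contains a plan.
\end{assumption}

This assumption concerns known models only. It says that $V$ is a robust generalized control Lyapunov function for each of them.

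\begin{example}[Full actuation]\label{exm:full}
Let $f(x,u)=u$, and let $\varphi$ depend only on $x$, with $|\varphi_i(x)|\leq L\br{x}^{b_i}$. The plan $\pi_0:=-\hat\Theta\varphi$ shows that Assumption~\ref{ass:feasible} holds with $V=|\cdot|$, $N=\sigma_1=1$, and $\alpha=\rho=1/2$.\hfill$\bullet$
\end{example}

\begin{example}[Matched nonlinearities]\label{exm:matched}
Consider the transition map $Ax+B(u+F\psi(x))$, where $\psi$ is known and $|\psi(x)|\leq C\br{x}^b$ with $b\geq1$. Let $(A,B,F)$ range over a compact set on which $(A,B)$ is stabilizable. By compactness, there are $C$ and $\lambda\in(0,1)$ such that each pair has a gain $K$ with $|K|\leq C$ and $|(A+BK)^k|\leq C\lambda^k$. For $\pi_k(x):=Kx-F\psi(x)$, the predicted states satisfy $|x_k|\leq C(\lambda^k+\rho)|\bar x|$. Hence Assumption~\ref{ass:feasible} holds with $V=|\cdot|$, $\sigma_N=1$, and $\alpha=1/2$, if $N$ and $L$ are large and $\rho,\sigma_1,\ldots,\sigma_{N-1}$ are small. The base functions are the entries of $u$, $\psi(x)$, and $x$, with exponents $b$, $b$, and $1$, raised to $\gamma$ if necessary. Linear systems correspond to $F=0$. If $(A,B)$ is known, then only the entries of $\psi$ are needed.\hfill$\bullet$
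\end{example}

All results are expressed through the differences $\delta_i:=b_i-b_{i+1}\geq0$ and the polynomial
\begin{equation}\label{eq:P}
P(z) \ := \ z^{d+1}-b_1z^d+\sum_{i=1}^d\delta_iz^{d-i}.
\end{equation}
For $\gamma=0$ and distinct exponents, this is the polynomial of \cite{Xie1999}. Note that $P(1)=1-\gamma$. If $P$ has a root in $[1,\infty)$, then $z_\ast$ denotes the largest one, and the \emph{noise exponent} is
\begin{equation}\label{eq:mu}
\mu \ := \ (z_\ast-1)\,z_\ast^d.
\end{equation}
For a real sequence $a=(a_j)_{j\in\N}$, extended by zero to negative indices, define
\[
(\cL a)_j \ := \ a_j-b_1a_{j-1}+\sum_{i=1}^d\delta_ia_{j-1-i}.
\]
If $S_j:=a_0+\cdots+a_j$, then summation by parts gives
\begin{equation}\label{eq:parts}
(\cL S)_j=a_0+\sum_{k=1}^j(a_k-\gamma a_{k-1})-\sum_{i=1}^d(b_i-\gamma)a_{j-i}.
\end{equation}
Let $p$ be the sequence with $p_0=1$ and $(\cL p)_j=0$ for $j\geq1$. We call $p_d$ the \emph{overshoot exponent}. It does not depend on $\gamma$. The properties of $\cL$ that we need are collected in Lemma~\ref{lem:comparison} in the Appendix.

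\section{Flexible-step MPC for unknown nonlinear systems}\label{sec:3}
Throughout this section, Assumption~\ref{ass:feasible} is in force.

\subsection{Estimates and proposed algorithm}
At time $t$, the \emph{residual} of a model $\hat\Theta\in\cK$ is
\begin{equation}\label{eq:residual}
\max_{0\leq\tau<t}\frac{|x(\tau+1)-f(x(\tau),u(\tau))-\hat\Theta\varphi(\tau)|}{\br{x(\tau)}^\gamma},
\end{equation}
with the value $0$ for $t=0$. A minimizer exists because $\cK$ is compact. The residual of $\Theta$ is at most $\eps$, so every minimizer satisfies
\begin{equation}\label{eq:consistent}
|(\hat\Theta-\Theta)\varphi(\tau)| \ \leq \ 2\eps\br{x(\tau)}^\gamma\qquad\text{for }\tau<t.
\end{equation}
The algorithm follows a plan until it observes either the descent of $V$ or a large prediction error.

\begin{algorithm}[flexible-step MPC for nonlinear systems]\label{algo}$ $
\begin{enumerate}[nolistsep,label=\arabic*:,ref=\arabic*,leftmargin=0.5cm]\setcounter{enumi}{-1}
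\item Set $t:=0$ and measure $x(0)$.
\item\label{line:1} Choose $\hat\Theta\in\cK$ with the smallest residual \eqref{eq:residual}.
\item Set $\bar x:=x(t)$ and $k:=0$. Obtain a plan $\pi$ from $\mathrm{OCP}(\hat\Theta,\bar x)$.
\item\label{line:3} Apply $u(t):=\pi_k(x(t))$, measure $x(t+1)$, and set
\[
e(t):=x(t+1)-f(x(t),u(t))-\hat\Theta\varphi(t).
\]
\item Increase $k$ and $t$ by one.
\item\label{line:5} If $|e(t-1)|>\rho|\bar x|$ or $V(x(t))\leq(1-\alpha)V(\bar x)$, go to~\ref{line:1}. Otherwise go to~\ref{line:3}.
\end{enumerate}
\end{algorithm}

We call a time $t$ a \emph{surprise} if $|e(t)|>\rho|\bar x|$ for the plan in use. If a plan runs for $N$ steps without a surprise, then the actual states form a predicted trajectory. By \eqref{eq:adc} and \ref{C1}, one of them satisfies the descent test in line~\ref{line:5}. Thus each plan ends after at most $N$ steps, and the algorithm is well-defined.

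\subsection{Growth of the prediction errors}

\begin{lemma}\label{lem:between}
There are constants $M\geq1$ and $\lambda\in(0,1)$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item If a plan starts at time $\tau$ and none of $\tau,\ldots,t-1$ is a surprise, then $|x(t)|\leq M\lambda^{t-\tau}|x(\tau)|$.
\item If $t$ is a surprise, then $|x(t)|$ and $|x(t+1)|$ are at most $M|e(t)|$.
\end{enumerate}
Moreover, $|\varphi_i(t)|\leq L\br{\bar x}^{b_i}$ at every time $t$, where $\bar x$ is the initial state of the plan in use.
\end{lemma}
\begin{proof}
The states from the start of the current plan up to $x(t)$, followed by $x(t+1)-e(t)$, can be extended to a predicted trajectory by using zero errors. Hence \eqref{eq:growth} gives the last claim. By \eqref{eq:adc} and \ref{C2},
\begin{equation}\label{eq:inplan}
|x(t)|\leq C|\bar x|,\qquad|x(t+1)-e(t)|\leq C|\bar x|.
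\end{equation}
At a surprise we have $|\bar x|<|e(t)|/\rho$, which proves (b). In (a), at least $\lfloor(t-\tau)/N\rfloor$ plans are completed between $\tau$ and $t$, and each multiplies $V$ by at most $1-\alpha$. Together with \eqref{eq:inplan} and \ref{C2}, this proves (a).
\end{proof}

A prediction error far above the noise level forces a determinant of past data to grow. We use a basis of maximal volume, as for the barycentric spanners of \cite{Awerbuch2008}. Set $C_0:=1+d\max\{2,\operatorname{diam}\cK\}$.

\begin{lemma}\label{lem:det}
Consider a solution with noise level $\eps>0$. Let $t_1<t_2<\cdots$ be any of its surprises, let $\eta_j\geq\eps\br{x(t_j)}^\gamma$, and put $v_j:=\varphi(t_j)/\eta_j$. Let $\Delta_j$ be the largest absolute value of a $d\times d$ minor of $[\,I_d\ v_1\ \cdots\ v_j\,]$. Then $1=\Delta_0\leq\Delta_1\leq\cdots$ and
\[
|e(t_j)| \ \leq \ C_0\,\eta_j\,\Delta_j/\Delta_{j-1}.
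\]
\end{lemma}
\begin{proof}
Monotonicity is clear. A surprise ends the current plan, so the model $\hat\Theta$ in use at $t_j$ was chosen after $t_1,\ldots,t_{j-1}$. By \eqref{eq:consistent}, every column $g$ of $[\,I_d\ v_1\ \cdots\ v_{j-1}\,]$ therefore satisfies
\[
|(\hat\Theta-\Theta)g| \ \leq \ \max\{2,\operatorname{diam}\cK\}.
\]
Expand $v_j$ in $d$ such columns that attain $\Delta_{j-1}$. By Cramer's rule, each coefficient has modulus at most $\Delta_j/\Delta_{j-1}$. Now use $e(t_j)=w(t_j)-\eta_j(\hat\Theta-\Theta)v_j$ and $|w(t_j)|\leq\eta_j$.
\end{proof}

We apply this lemma to the surprises that set a new record. Choose $E_0\geq M^2\br{x(0)}$. Given $E_{j-1}$, let $t_j$ be the first surprise with $M^2|e(t_j)|>E_{j-1}$, if there is one, and set $E_j:=M^2|e(t_j)|$. Let $J\in\N\cup\{\infty\}$ be the number of these \emph{records}. By Lemma~\ref{lem:between},
\begin{equation}\label{eq:record}
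\br{x(t)} \ \leq \ E_{j-1}\qquad\text{for }t\leq t_j,
\end{equation}
and $\br{x(t)}\leq E_J$ for all $t$ if $J$ is finite. Put
\begin{gather*}
a_j:=\log E_j,\qquad S_j:=a_0+\cdots+a_j,\\
C_1:=2M^2C_0,\qquad C_2:=\log(C_1\,d!\,L^d).
\end{gather*}

\begin{lemma}\label{lem:records}
For a solution with noise level $\eps>0$ and every $j\in\N$ with $j\leq J$,
\begin{equation}\label{eq:upper}
(\cL S)_j\leq a_0+C_2j+
\begin{cases}
\max\{0,j-d\}\log\eps,&\eps\leq1,\\
j\log\eps,&\eps\geq1.
\end{cases}
\end{equation}
If $J$ is finite and $C_1\eps E_J^{\gamma-1}\geq1$, then \eqref{eq:upper} holds for all $j\in\N$ after setting $E_j:=E_J$ for $j>J$.
\end{lemma}
\begin{proof}
For $j=0$ both sides equal $a_0$. Let $j\geq1$. By \eqref{eq:record}, Lemma~\ref{lem:det} applies with $\eta_k:=\eps E_{k-1}^\gamma$ and gives
\begin{equation}\label{eq:step}
E_k \ \leq \ C_1\,\eps\,E_{k-1}^\gamma\,\Delta_k/\Delta_{k-1}.
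\end{equation}
Taking logarithms and summing, we obtain
\begin{equation}\label{eq:sum}
\sum_{k=1}^j(a_k-\gamma a_{k-1}) \ \leq \ j\log(C_1\eps)+\log\Delta_j.
\end{equation}
By Lemma~\ref{lem:between} and \eqref{eq:record}, the $i$th entry of $v_k$ has modulus at most $LE_{k-1}^{b_i-\gamma}/\eps$. Up to sign, $\Delta_j$ is a minor of $[\,v_1\ \cdots\ v_j\,]$ of some size $l$ with $0\leq l\leq\min\{j,d\}$. Each of the $l!$ terms of this minor pairs distinct rows with distinct columns. The numbers $b_i-\gamma$ are nonnegative and nonincreasing, and the $a_k$ are nonnegative and nondecreasing. The rearrangement inequality thus yields
\begin{align*}
\log\Delta_j \ \leq \ &\log(d!\,L^d)+\sum_{i=1}^d(b_i-\gamma)a_{j-i}\\
&+\min\{j,d\}\max\{0,-\log\eps\}.
\end{align*}
Together with \eqref{eq:sum} and \eqref{eq:parts}, this proves \eqref{eq:upper}. For the last claim, put $v_k:=0$ for $k>J$. Then \eqref{eq:step} holds for all $k$, and the same argument applies.
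\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:feasible} hold and let $w=0$. Then every solution of \eqref{eq:system} under Algorithm~\ref{algo} has at most $d$ surprises and converges exponentially to the origin. If $b_d\geq1$, then also
\[
\sup_{t\in\N}|x(t)| \ \leq \ C\,\br{x(0)}^{p_d}.
\]
\end{theorem}
\begin{proof}
The first part is the dimension argument of \cite{Pietschner2025}. At a surprise $t$ we have $(\hat\Theta-\Theta)\varphi(t)\neq0$, whereas $(\hat\Theta-\Theta)\varphi(\tau)=0$ at all earlier surprises $\tau$ by \eqref{eq:consistent}. The vectors $\varphi(t)\in\R^d$ at the surprises are therefore linearly independent. After the last surprise, Lemma~\ref{lem:between}(a) applies.

For the second part, take $E_0:=M^2\br{x(0)}$. The solution also has noise level $1$, so $(\cL S)_j\leq a_0+C_2j$ for $j\leq J\leq d$. Lemma~\ref{lem:comparison}(a),(b), with $h_0=a_0$ and $h_k=C_2$ for $k\geq1$, gives $a_J\leq p_d(a_0+dC_2)$. Since $|x(t)|\leq E_J$, the bound follows.
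\end{proof}

\begin{theorem}\label{thm:robust}
Let Assumption~\ref{ass:feasible} hold, and consider \eqref{eq:system} under Algorithm~\ref{algo}.
\begin{enumerate}[label=(\roman*),leftmargin=0.7cm]
\item If $P$ has no root in $[1,\infty)$, then $\gamma<1$, and every solution with noise level $\eps$ satisfies
\begin{align*}
\sup_{t\in\N}|x(t)| \ &\leq \ C\,(1+|x(0)|+\eps)^C,\\
\limsup_{t\to\infty}|x(t)| \ &\leq \ C\,\big(\eps+\eps^{1/(1-\gamma)}\big).
\end{align*}
\item If $P$ has a root in $[1,\infty)$, then there is $c>0$ such that, for every $R\geq1$, the solutions with $|x(0)|\leq R$ and noise level
\[
\eps \ \leq \ c\,R^{-\mu}
\]
are uniformly bounded and satisfy $\limsup_{t\to\infty}|x(t)|\leq C\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Boundedness in (i).}
Here $P$ is positive on $[1,\infty)$. Hence $\gamma=1-P(1)<1$ and $\beta:=\inf_{z\geq1}P(z)/z^d>0$. Apply Lemma~\ref{lem:records} with the noise level $\bar\eps:=\max\{1,\eps\}$ and with
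\[
a_0:=\max\big\{\log(M^2\br{x(0)}),\ 4(C_2+\log\bar\eps)/\beta\big\}>0.
\]
Since $S_{j-1}\geq ja_0$, we get
\[
(\cL S)_j \ \leq \ (1/j+\beta/4)\,S_{j-1}\qquad\text{for }1\leq j\leq J.
\]
The ratios $z_j:=S_j/S_{j-1}$ therefore lie in $[1,b_1+1+\beta]$. For $j\geq\max\{d+1,4/\beta\}$, put $Z_j:=\max\{z_{j-1},\ldots,z_{j-d}\}$. Then $S_{j-1-i}\geq Z_j^{-i}S_{j-1}$ for $1\leq i\leq d$, and so
\begin{align*}
z_j \ &\leq \ b_1-\sum_{i=1}^d\delta_iZ_j^{-i}+\frac\beta2\\
&= \ Z_j-\frac{P(Z_j)}{Z_j^d}+\frac\beta2 \ \leq \ Z_j-\frac\beta2.
\end{align*}
Thus $Z_j$ is nonincreasing and drops by at least $\beta/2$ every $d$ records. As $Z_j\geq1$, the number $J$ is at most a constant. Consequently $a_J\leq S_J\leq(b_1+1+\beta)^Ja_0\leq Ca_0$, which is the first estimate in (i).

\emph{Step 2: Boundedness in (ii).}
Take $E_0:=M^2R$ and
\[
\bar\eps \ := \ \exp(-\mu a_0-C_2z_\ast^d-1) \ =: \ cR^{-\mu} \ \leq \ 1.
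\]
Consider a solution with $|x(0)|\leq R$ and noise level $\eps\leq\bar\eps$. For the level $\bar\eps$, the right-hand side of \eqref{eq:upper} equals $h_0+\cdots+h_j$, where $h_0=a_0$, $h_k=C_2$ for $1\leq k\leq d$, and $h_k=C_2+\log\bar\eps$ for $k>d$. If $z_\ast>1$, then $\sum_{k>d}z_\ast^{-k}=1/\mu$, and
\[
\sum_{k=0}^\infty z_\ast^{-k}h_k \ = \ a_0+\frac{C_2z_\ast^d+\log\bar\eps}{\mu} \ = \ -\frac1\mu.
\]
If $z_\ast=1$, then $h_k=-1$ for $k>d$, and the series diverges to $-\infty$. In both cases, Lemma~\ref{lem:comparison}(c) shows that the solution $\bar a$ of $\cL\bar a=h$ has a negative term $\bar a_{j_0}$. On the other hand, Lemma~\ref{lem:comparison}(a),(b) gives $0\leq a_j\leq\bar a_j$ for $j\leq J$. Therefore $J<j_0$ and $a_J\leq\max_{j<j_0}\bar a_j$. This bound depends on $R$ but not on the solution. The last claim of Lemma~\ref{lem:records} also gives
\begin{equation}\label{eq:small}
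C_1\,\bar\eps\,E_J^{\gamma-1} \ < \ 1,
\end{equation}
because otherwise $0\leq a_j\leq\bar a_j$ would hold for all $j$.

\emph{Step 3: Ultimate bounds.}
By Theorem~\ref{thm:exact}, we may assume that $\eps>0$. If there are finitely many surprises, then $x(t)\to0$ by Lemma~\ref{lem:between}(a). Otherwise, apply Lemma~\ref{lem:det} to all surprises, with $\eta_j=\eps\br{x(t_j)}^\gamma$. The state is bounded, hence so are the $v_j$ and the $\Delta_j$. It follows that $\Delta_j\leq2\Delta_{j-1}$ for all large $j$. With Lemma~\ref{lem:between}(b), every sufficiently late surprise $t$ satisfies
\[
|e(t)|\leq2C_0\eps\br{x(t)}^\gamma,\qquad|x(t)|\leq C_1\eps\br{x(t)}^\gamma.
\]
If $|x(t)|\leq1$, then $|e(t)|\leq2C_0\eps$. If $|x(t)|>1$, then $C_1\eps|x(t)|^{\gamma-1}\geq1$. For $\gamma\geq1$, which occurs only in (ii), this contradicts \eqref{eq:small}. For $\gamma<1$ it gives $|e(t)|\leq C\eps^{1/(1-\gamma)}$, which is at most $C\eps$ in (ii). Finally, by Lemma~\ref{lem:between}, the state norm is at most $M^2|e(t)|$ from time $t+1$ until the next surprise. This proves both ultimate bounds.
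\end{proof}

\begin{remark}[Measurement noise]\label{rmk:measurement}
Let $w=0$, and run the algorithm on measurements $y(t)$ with $|y(t)-x(t)|\leq\eps'\leq1$. Suppose that $f$ and $\varphi$ are Lipschitz in the state on the unit ball around each $y$, with constant $C\br{y}^\gamma$, uniformly in $u$. Then $y$ solves \eqref{eq:system} with noise level $C\eps'$, and Theorem~\ref{thm:robust} applies. For linear systems, the restriction $\eps'\leq1$ is unnecessary, $\gamma=0$, and $P(z)=z^{d+1}-z^d+1$. Part (i) then covers bounded measurement noise of any size. For polynomials of degree $b_1\geq1$ in Example~\ref{exm:full}, one takes $\gamma=b_1-1$ and raises smaller exponents to $\gamma$.\hfill$\bullet$
\end{remark}

\section{Lower bounds for arbitrary controllers}\label{sec:4}
In this section, a \emph{controller} is any rule that determines $u(t)$ as a Borel function of $x(0),\ldots,x(t)$. It may explore in any way, and it may know $R$ and $\eps$. The map $f$ is arbitrary, and Assumption~\ref{ass:feasible} is not needed. Instead we require that the base functions actually grow as fast as \ref{C4} allows. Let $\xi$ be a standard Gaussian vector in $\R^n$.

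\begin{assumption}\label{ass:rich}
The set $\cK$ has an interior point, and $\varphi$ depends only on $x$. There are $C_\varphi,\kappa>0$ such that
\[
\mathbb{P}\big[\,|\psi(y+E\xi)|\leq sE^{b_i}\big] \ \leq \ C_\varphi s^\kappa
\]
for all $i$, all $\psi\in\varphi_i+\operatorname{span}\{\varphi_{i+1},\ldots,\varphi_d\}$, all $y\in\R^n$, and all $E,s>0$.
\end{assumption}

\begin{example}[Polynomials]\label{exm:poly}
Order the monomials in $x$ by total degree, and break ties lexicographically. By Gaussian elimination, every finite-dimensional space of polynomials has a basis $\varphi_1,\ldots,\varphi_d$ with strictly decreasing leading monomials. We call it a \emph{graded basis}. Passing to it from any other basis changes $\cK$ by an invertible linear map.

A graded basis satisfies the inequality in Assumption~\ref{ass:rich} with $b_i=\deg\varphi_i$. Indeed, the polynomial $g(\xi):=E^{-b_i}\psi(y+E\xi)$ has degree $b_i$ and the same leading term as $\varphi_i$. By the equivalence of norms on polynomials of bounded degree, $(\mathbb{E}\,g(\xi)^2)^{1/2}\geq c$. The claim now follows from the Carbery--Wright inequality \cite{Carbery2001}: for every integer $b\geq1$ and every polynomial $g\neq0$ of degree at most $b$,
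\[
\mathbb{P}\big[\,|g(\xi)|\leq s\,(\mathbb{E}\,g(\xi)^2)^{1/2}\big] \ \leq \ C\,b\,s^{1/b}
\]
with a universal constant $C$.\hfill$\bullet$
\end{example}

\begin{example}[Real exponents]\label{exm:real}
Let $n\geq d$, and let $\varphi_i(x)$ be the modulus of the $i$th coordinate of $x$ raised to the power $b_i\geq1$. The preimage of an interval of length $2s$ under $v\mapsto|v|^{b_i}$ has length at most $2(2s)^{1/b_i}$. Conditioning on the other coordinates of $\xi$ gives the inequality in Assumption~\ref{ass:rich}.\hfill$\bullet$
\end{example}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:rich} hold with exponents as in \ref{C4}. There are $c,C>0$ such that the following statements hold for every controller and every $R\geq1$.
\begin{enumerate}[label=(\roman*),leftmargin=0.7cm]
\item If $b_d\geq1$, then for some $\Theta\in\cK$ and some $|x(0)|\leq R$, the solution with $w=0$ satisfies $|x(d)|\geq cR^{p_d}$.
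\item If $P$ has a root in $(1,\infty)$ and $CR^{-\mu}\leq\eps\leq1$, then for some $\Theta\in\cK$ there is a solution with $|x(0)|\leq R$ and noise level $\eps$ such that
\[
|x(t)| \ \geq \ c^{t+1}\exp(z_\ast^t)\qquad\text{for every }t\in\N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We draw the unknown quantities at random and derive the reverse of \eqref{eq:upper} on an event of positive probability. Fix an interior point $\Theta_0$ of $\cK$ and a number $\omega\in(0,1)$, to be chosen in Step~2. Let $G\in\R^{n\times d}$ and $\xi,\zeta_1,\zeta_2,\ldots\in\R^n$ have independent standard Gaussian entries. Set
\[
\Theta:=\Theta_0+\omega G,\qquad E_0:=\omega R,\qquad x(0):=E_0\xi.
\]

\emph{Step 1: Conditional distributions.}
For (ii), let $w(j-1):=\eta_j\zeta_j$, where $\Gamma_0:=I_d$ and, for $j\geq1$,
\begin{align*}
\eta_j&:=\eps\,\omega^{(1+\gamma)j}E_{j-1}^\gamma,& v_j&:=\varphi(x(j-1))/\eta_j,\\
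\Gamma_j&:=\Gamma_{j-1}+\omega^2v_jv_j^\top,& E_j&:=\eta_j\sqrt{\frac{\det\Gamma_j}{\det\Gamma_{j-1}}}.
\end{align*}
These quantities and $u(j-1)$ are functions of $x(0),\ldots,x(j-1)$. Given those states, Bayes' formula shows that the rows of $\Theta$ are independent Gaussian vectors with covariance $\omega^2\Gamma_{j-1}^{-1}$. Hence $x(j)$ is conditionally Gaussian with covariance
\[
\eta_j^2\,(1+\omega^2v_j^\top\Gamma_{j-1}^{-1}v_j)\,I_n \ = \ E_j^2I_n.
\]

For (i), let $w=0$. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\varphi(x(0)),\ldots,\varphi(x(j-2))$. By successive Gaussian conditioning, given $x(0),\ldots,x(j-1)$, the rows of $\Theta$ are independent Gaussian vectors with covariance $\omega^2\Pi_j$. Again $x(j)$ has conditional covariance $E_j^2I_n$, now with $E_j:=\omega|\Pi_j\varphi(x(j-1))|$. In both cases, the input $u(j-1)$ affects only the conditional mean of $x(j)$.

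\emph{Step 2: A likely event.}
For $1\leq i\leq l\leq d$ and $t\geq l-i$, let $D_{i,l}(t)$ be the determinant whose columns are the values of $(\varphi_i,\ldots,\varphi_l)^\top$ at $x(t),x(t-1),\ldots,x(t-l+i)$. Put $D_{l+1,l}:=1$. Expansion along the first column writes $D_{i,l}(t)$ as a linear combination of $\varphi_i(x(t)),\ldots,\varphi_l(x(t))$. The coefficients depend only on earlier states, and that of $\varphi_i$ is $D_{i+1,l}(t-1)$. By Step~1 and Assumption~\ref{ass:rich}, the inequality
\begin{equation}\label{eq:minor}
|D_{i,l}(t)| \ \geq \ \omega^{t+1}E_t^{b_i}\,|D_{i+1,l}(t-1)|
\end{equation}
fails with probability at most $C_\varphi\omega^{\kappa(t+1)}$. (It is trivial when its right-hand side vanishes.) The inequalities
\begin{equation}\label{eq:typical}
|x(t)|\geq\omega^{t+1}E_t,\qquad|\zeta_{t+1}|\leq\omega^{-t-1}
\end{equation}
fail with probability at most $\omega^{t+1}$ and $n\omega^{2(t+1)}$, respectively. The sum of all these bounds over $i,l,t$ tends to zero with $\omega$. So do the probabilities of $\Theta\notin\cK$ and of $|x(0)|>R$. We can therefore fix $\omega$, independently of the controller, $R$, and $\eps$, such that with probability at least $1/2$ we have $\Theta\in\cK$, $|x(0)|\leq R$, and all instances of \eqref{eq:minor} and \eqref{eq:typical}.

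Fix such an outcome. For $j\geq1$ and $l:=\min\{j,d\}$, iteration of \eqref{eq:minor} yields
\begin{equation}\label{eq:product}
|D_{1,l}(j-1)| \ \geq \ \omega^{dj}\prod_{i=1}^lE_{j-i}^{b_i}.
\end{equation}
As before, write $a_j:=\log E_j$ and $S_j:=a_0+\cdots+a_j$. Set $C_3:=(1+\gamma+2d)\log(1/\omega)$.

\emph{Step 3: Proof of (i).}
For $j\leq d$, the product $E_1\cdots E_j$ equals $\omega^j$ times the $j$-dimensional volume spanned by $\varphi(x(0)),\ldots,\varphi(x(j-1))$. This volume is at least $|D_{1,j}(j-1)|$. By \eqref{eq:product} and induction, $E_1,\ldots,E_d$ are positive, and
\[
\sum_{k=1}^ja_k \ \geq \ \sum_{i=1}^jb_ia_{j-i}-C_3j.
\]
For $j\leq d$, the terms with $\gamma$ in \eqref{eq:parts} cancel, so $(\cL S)_j\geq a_0-C_3j$. Lemma~\ref{lem:comparison}(a),(b) gives $a_d\geq p_d(a_0-dC_3)$. Now (i) follows from $E_0=\omega R$ and \eqref{eq:typical}.

\emph{Step 4: Proof of (ii).}
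By \eqref{eq:typical} and the definition of $\eta_{t+1}$, the solution has noise level $\eps$. The Cauchy--Binet formula writes $\det\Gamma_j$ as the sum of the squared $d\times d$ minors of $[\,I_d\ \omega v_1\ \cdots\ \omega v_j\,]$. Keeping one term, we obtain
\[
\prod_{k=1}^j\frac{E_k}{\eta_k} \ = \ \sqrt{\det\Gamma_j} \ \geq \ \frac{\omega^d\,|D_{1,l}(j-1)|}{\eta_j\eta_{j-1}\cdots\eta_{j-l+1}}.
\]
Use $\eta_k\geq\eps\omega^{(1+\gamma)j}E_{k-1}^\gamma$ on the left, and use $\eta_k\leq\eps E_{k-1}^\gamma$ and \eqref{eq:product} on the right. With \eqref{eq:parts}, this gives
\[
(\cL S)_j \ \geq \ a_0-C_3j^2+\max\{0,j-d\}\log\eps.
\]
The right-hand side equals $h_0+\cdots+h_j$ with $h_0=a_0$ and $h_k\leq0$ for $k\geq1$. Hence the sums $\sum_{k\leq j}z_\ast^{-k}h_k$ decrease to
\[
\log(\omega R)+\frac{\log\eps}{\mu}-C_3\sum_{k=1}^\infty(2k-1)z_\ast^{-k}.
\]
This limit is at least $1$ if $\eps R^\mu$ exceeds a suitable constant. Lemma~\ref{lem:comparison} then gives $a_j\geq z_\ast^j$ for all $j$, and \eqref{eq:typical} completes the proof.
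\end{proof}

\begin{remark}[Scope of the lower bound]\label{rmk:scope}
The case $z_\ast=1$ is not covered by (ii). There $\gamma=1$, and noise of level $2$ can double $\br{x(t)}$ in every step, so $\mu=0$ is optimal as well.

The divergence in (ii) does not depend on contrived noise. For $\gamma=0$, the estimates of $E_j$ remain valid with $\eta_j=\eps$, that is, with white Gaussian noise. They also remain valid for randomized controllers, since an independent seed can be added to the conditioning.

Finally, suppose that only the first $n'$ rows of $\Theta$ are unknown and that $\varphi$ depends only on the first $n'$ coordinates. If the other coordinates start at zero and are undisturbed, then they are causal functions of the first $n'$ and can be counted as inputs. Hence our bounds also match for underactuated plants such as
\[
x_1^+=\theta^\top\varphi(x_1)+u+w_1,\qquad x_2^+=x_1+2x_2+w_2,
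\]
with a graded basis $\varphi$ and $\theta$ in a ball; see Example~\ref{exm:matched}.\hfill$\bullet$
\end{remark}

\section{Results for polynomial base functions}\label{sec:5}
We now consider
\begin{equation}\label{eq:full}
x(t+1) \ = \ \Theta\,\varphi(x(t))+u(t)+w(t)
\end{equation}
with bounded noise ($\gamma=0$), a graded basis $\varphi$ with degrees $b_i$, and a set $\cK$ with interior points. By Examples~\ref{exm:full} and~\ref{exm:poly}, both assumptions hold. The best possible overshoot is therefore of order $R^{p_d}$ if $b_d\geq1$. If $z_\ast$ exists, then the best possible noise margin is of order $R^{-\mu}$ as $R\to\infty$. Algorithm~\ref{algo} attains both. The exponents depend only on the degrees, whatever the number of variables or the zero sets of the polynomials.

\begin{corollary}\label{cor:list}
Write $1^k$ for $k$ entries equal to $1$. Suppose that the nonzero degrees in \eqref{eq:full} form one of the patterns
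\begin{gather*}
(1^k)\ \text{or}\ (2,1^k)\ \text{with }k\geq0,\qquad(2,2,2),\\
(2,2,1^k)\ \text{with }k\leq4,\qquad(3,1^k)\ \text{with }k\leq2.
\end{gather*}
Then Algorithm~\ref{algo} keeps every solution bounded under every bounded disturbance. For any other pattern, any controller, and any $\eps>0$, there are $\Theta\in\cK$ and an unbounded solution with noise level $\eps$.
\end{corollary}
\begin{proof}
We have $P(z)=z^{d+1}(1-Q(1/z))$, where
\[
Q(s):=(1-s)\sum_{i=1}^db_is^i=b_1s-\s_{\!}\,\sum_{i=1}^d\delta_is^{i+1}.
\]
By Theorems~\ref{thm:robust}(i) and~\ref{thm:lower}(ii), we must decide whether $Q<1$ on $[0,1]$. On this interval, $Q$ is concave, vanishes at both ends, and is nondecreasing in each $b_i$.

For $(2,1^k)$ we have $Q(s)=1-(1-s)^2-s^{k+2}<1$. For $(2,2,2)$, $(2,2,1^4)$, and $(3,1,1)$, the function $Q$ equals $2s-2s^4$, $2s-s^3-s^7$, and $3s-2s^2-s^4$. Its tangents at $5/8$, $2/3$, and $4/7$, respectively, stay below $1$ on $[0,1]$. By monotonicity, this covers all listed patterns.

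Every other pattern dominates, entry by entry, one of $(4)$, $(3,2)$, $(3,1^3)$, $(2,2,2,1)$, and $(2,2,1^5)$. For these, $Q(s)\geq1$ at $s=1/2$, $1/2$, $3/5$, $2/3$, and $11/16$, respectively.
\end{proof}

Next we quantify the harm of pre-exploration, which motivates \cite{Pietschner2025}. Identifying an interior point of $\cK$ takes at least $d$ steps, because the vectors $\varphi(x(t))$ must span $\R^d$.

\begin{proposition}\label{prop:open}
Consider \eqref{eq:full} with $w=0$ and $b_1\geq1$. For every sufficiently large $R$, there is an initial state of norm $R$ such that, for every input sequence fixed in advance, some $\Theta\in\cK$ gives $|x(d)|\geq cR^{b_1^d}$.
\end{proposition}
\begin{proof}
Let $g$ be the homogeneous part of degree $b_1$ of $\varphi_1$. Choose a unit vector $v$ with $g(v)\neq0$, and put $x(0):=Rv$. For an interior point $\Theta_0$, the matrices $\Theta_0+s\,[\,v\ 0\ \cdots\ 0\,]$ belong to $\cK$ for all $s$ in a fixed interval around zero. By induction, $x(t)$ is a polynomial in $s$ of degree $k_t$ with leading coefficient $\ell_tv$, where
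\begin{align*}
k_1&=1,&k_{t+1}&=b_1k_t+1,\\
\ell_1&=\varphi_1(Rv),&\ell_{t+1}&=g(v)\,\ell_t^{b_1}.
\end{align*}
These quantities do not depend on the inputs, and $|\ell_d|\geq cR^{b_1^d}$ for large $R$. By the equivalence of norms on polynomials of degree at most $k_d$, the maximum of $|x(d)|$ over the interval is at least $c|\ell_d|$.
\end{proof}

\begin{table}
\caption{Exponents for system \eqref{eq:full}}\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Base functions & $p_d$ & $b_1^d$ & $\mu$\\
\hline
$x_1^2,x_1,\ldots,x_n$ & $n+2$ & $2^{n+1}$ & any noise\\
$x^4$ & $4$ & $4$ & $2$\\
$x^3,x^2$ & $8$ & $9$ & $4$\\
$x^3,x^2,x$ & $20$ & $27$ & $\approx15.45$\\
all monomials of degree $1,2$; $n=2$ & $28$ & $32$ & $\approx12.56$\\
all monomials of degree $1,2$; $n=3$ & $500$ & $512$ & $\approx461.8$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} evaluates the formulas of Section~\ref{sec:2}. In the first row, $d=n+1$ and $p_j=j+1$ for $j\leq d$. Learning in closed loop thus reduces the overshoot exponent from $2^d$ to $d+1$. In the last row, the noise-free system converges after at most nine surprises. Yet the noise that any controller can tolerate decays like $R^{-461.8}$.

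For real exponents $b_1=\cdots=b_d=b\geq1$ and $\gamma=0$, we have $P(z)=z^{d+1}-bz^d+b$. It has no root in $[1,\infty)$ exactly when
\[
b \ < \ \min_{z>1}\frac{z^{d+1}}{z^d-1} \ = \ \frac{(d+1)^{1+1/d}}{d}.
\]
By Example~\ref{exm:real}, this threshold cannot be improved in general. For $d=1$ it is the value $4$ of \cite{Guo1997}. For $d=2$ it is $3\sqrt3/2$, which also appears in \cite{Liu2026b} for an unknown exponent. It need not be sharp for base functions that depend on the input: for a scalar system with unknown input gain, it gives $b<3\sqrt3/2$, whereas the threshold in \cite{Li2010} is $3$.

\section{Conclusions}\label{sec:6}
Under a robust feasibility assumption on a known compact set of models, flexible-step MPC stabilizes systems with unknown coefficients of nonlinear base functions, for any cost function and without exploratory inputs. Its guaranteed overshoot and noise margin are determined by the growth exponents. For fully actuated polynomial systems with known input map and a coefficient set with interior points, the resulting exponents are optimal among all controllers. Exploration cannot improve them, and open-loop identification can make the overshoot exponent exponentially larger. Noise-free convergence holds for every degree pattern, but global robustness holds only for the patterns in Corollary~\ref{cor:list}.

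We have not determined the optimal exponents for an unknown input matrix, for measurement noise, or for superlinear terms that the input cannot cancel. Nor have we addressed the computational cost of optimizing over feedback plans or over a nonconvex set of models.

\appendix
The following comparison lemma is used for both the upper and the lower bounds. All sequences are extended by zero to negative indices.

\begin{lemma}\label{lem:comparison}
Let $h$ be a real sequence, and let $\bar a_j:=\sum_{k=0}^jp_{j-k}h_k$, so that $\cL\bar a=h$.
\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item If $b_d\geq1$, then $p_0\leq\cdots\leq p_d$. If $P$ has a root in $[1,\infty)$, then the entire sequence $p$ is nondecreasing.
\item Let $p_0\leq\cdots\leq p_j$, let $a_0,\ldots,a_j$ be real, and put $S_k:=a_0+\cdots+a_k$. If $(\cL S)_k\leq h_0+\cdots+h_k$ for $0\leq k\leq j$, then $a_j\leq\bar a_j$. The same holds with the last two inequalities reversed.
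\item Let $P$ have a root in $[1,\infty)$, and put $H_j:=\sum_{k=0}^jz_\ast^{-k}h_k$. If $H_j\geq1$ for all $j$, then $\bar a_j\geq z_\ast^j$ for all $j$. If $\limsup_{j\to\infty}H_j<0$, then $\bar a_j<0$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $b_d\geq1$ and $1\leq j\leq d$. If $p_0\leq\cdots\leq p_{j-1}$, then
\[
p_j=b_1p_{j-1}-\sum_{i=1}^{j-1}\delta_ip_{j-1-i}\geq b_jp_{j-1}\geq p_{j-1}.
\]
The first claim follows by induction. For the second, factor
\begin{equation}\label{eq:factor}
P(z) \ = \ (z-z_\ast)\Big(z^d-\sum_{i=1}^dq_iz^{d-i}\Big).
\end{equation}
Comparing coefficients gives $z_\ast q_i=\delta_i+q_{i+1}$ with $q_{d+1}:=0$, so all $q_i$ are nonnegative. By \eqref{eq:factor}, the sequence $y_j:=p_j-z_\ast p_{j-1}$ satisfies $y_0=1$ and $y_j=\sum_iq_iy_{j-i}$ for $j\geq1$. Hence $y_j\geq0$, and induction gives $p_j\geq z_\ast p_{j-1}\geq p_{j-1}$.

(b) Convolution with $p$ inverts $\cL$ and commutes with taking differences. Therefore
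\[
a_j-\bar a_j=\sum_{k=0}^j(p_{j-k}-p_{j-k-1})\Big((\cL S)_k-\sum_{i=0}^kh_i\Big).
\]
The first factor in each term is nonnegative.

(c) By \eqref{eq:factor}, the sequence $y_j:=\bar a_j-\sum_iq_i\bar a_{j-i}$ satisfies $y_j-z_\ast y_{j-1}=h_j$, so $y_j=z_\ast^jH_j$. For $T_j:=z_\ast^{-j}\bar a_j$, this reads
\[
T_j \ = \ H_j+\sum_{i=1}^dq_iz_\ast^{-i}\,T_{j-i}.
\]
If all $H_j\geq1$, then $T_j\geq1$ by induction. For the second claim, note that $P(z)>0$ for $z>z_\ast$, so \eqref{eq:factor} implies $\sum_iq_iz_\ast^{-i}\leq1$. Suppose that $\limsup_jH_j<0$ and that all $T_j$ are nonnegative. Then there is $\beta>0$ such that
\[
T_j \ \leq \ \max\{T_{j-1},\ldots,T_{j-d}\}-\beta
\]
for all large $j$. The maximum on the right then drops by at least $\beta$ every $d$ steps, which contradicts nonnegativity.
\end{proof}

\end{document}
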